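# A Short Proof of the d + L − 1 Interpolation Bound for Piecewise Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a network with $d$ inputs, $m$ affine outputs, and one hidden layer of $L$ neurons whose transfer function is the identity clipped to $[-1,1]$. Alltop's theorem states that, when $L\ge 3m/2$, this network can match any $d+L-1$ input/output pairs whose inputs and outputs are each in general position. We give a short constructive proof using only linear algebra. It also avoids an independence assertion in the original argument that does not follow from general position.

## INTRODUCTION

A layered network used as a pattern classifier must send given prototypes to given outputs. The designer therefore needs to know how many prototypes a hidden layer of a given size can handle, and how to find the weights.

A $(d,L,m)$ network computes

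$$F_W(x)=B\,p(Ax+a)+b,\qquad p(t)=\max(-1,\min(1,t)).$$

Here $A$ is $L\times d$, $B$ is $m\times L$, $a\in\mathbb R^L$, $b\in\mathbb R^m$, and $p$ acts on each coordinate. The weights are $W=(A,a,B,b)$.

Reference 1 reports the following bounds, due to Martin. A parameter count limits the number of general pairs to $L+1+(d+1)L/m$ (Reference 2). On the other hand, $L+1$ pairs can be matched, and so can $d+1$ pairs when $d\ge L\ge m$ (Reference 3). The main result of Reference 1 improves the lower bound.

**THEOREM (Alltop).** *Let $d,L,m,N$ be positive integers with $L\ge 3m/2$ and $N\le d+L-1$. Let $x_1,\dots,x_N$ be in general position in $\mathbb R^d$, and let $y_1,\dots,y_N$ be in general position in $\mathbb R^m$. Then some $(d,L,m)$ network satisfies $F_W(x_j)=y_j$ for $1\le j\le N$.*

The original argument selects a face of the convex hull of the inputs and orders the other inputs by angle around it. It then clusters their hidden images in triples at corners of a cube, and uses a singular value estimate to place the remaining images. The proof below needs none of these steps. We sort the inputs along a line, cover them by overlapping windows, and split each output coordinate into pieces supported on single windows. Each piece is a multiple of a difference of two neurons. All these neurons lie in one space of dimension at most $L+1$ that contains the constants, so $L$ of them suffice.

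Several ingredients are known. Sorting along a line is standard, and treating about $d$ points at a time goes back to Baum (Reference 4). Bubeck, Eldan, Lee, and Mikulincer fit scalar outputs by differences of nearby neurons, and they also prune a spanning set of neurons to a basis (Reference 5, Propositions 4 and 2). Splitting vectors into pieces of short support is familiar from minimal-span generator matrices of codes (Reference 6). What we add is the choice of the common space, which lets the $m$ output coordinates share their neurons. No result from these references is assumed.

## BACKGROUND AND NOTATION

*General position.* Points of $\mathbb R^d$ are in general position if any $d+1$ or fewer of them are affinely independent.

We work in $\mathbb R^N$, which has one coordinate for each input/output pair. The $j$th coordinate of $v$ is $v(j)$, and $\mathbf 1$ is the vector of ones.

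*Target.* For $1\le i\le m$, the target $v_i\in\mathbb R^N$ lists the $i$th coordinates of $y_1,\dots,y_N$.

*Response.* The response of an affine functional $f$ on $\mathbb R^d$ is the vector $(p(f(x_1)),\dots,p(f(x_N)))$. It records what one hidden neuron does on the inputs.

*Ramp.* A ramp on a set $I$ of indices is the response of some $f$ with $|f(x_j)|<1$ for $j\in I$ and $|f(x_j)|>1$ for $j\notin I$.

To prove the theorem, it suffices to find a subspace $V\subseteq\mathbb R^N$ with the following property.

> $(*)$ $V$ contains $\mathbf 1$, $\dim V\le L+1$, and every target is a linear combination of $\mathbf 1$ and responses that lie in $V$.

Indeed, extend $\mathbf 1$ by such responses to a basis of the space that they and $\mathbf 1$ span. This takes at most $L$ responses. Their functionals give $A$ and $a$, and the coefficients of the targets in this basis give $B$ and $b$. Any unused neuron receives zero weights.

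## PROJECTIONS OF FINITE SETS

The inputs are distinct, so some linear functional $\ell$ takes distinct values on them. Number the pairs so that $\ell(x_1)<\dots<\ell(x_N)$.

**LEMMA.** *Let $I$ be a nonempty set of at most $d+1$ consecutive indices. There is a ramp on $I$. If $u$ is any ramp on $I$, then so is $u+z$ for every sufficiently small $z\in\mathbb R^N$ that vanishes outside $I$.*

**PROOF.** Choose an interval with the numbers $\ell(x_j)$, $j\in I$, strictly inside it and the other $\ell(x_j)$ strictly outside. Composing $\ell$ with an affine map of this interval onto $[-1,1]$ gives a ramp on $I$.

Now let $u$ be a ramp on $I$, defined by $f$. The vectors $(x_j,1)$, $j\in I$, are linearly independent. Hence there are affine functionals $g_i$, $i\in I$, with $g_i(x_j)=\delta_{ij}$ for $j\in I$. For small $z$, each value of $f+\sum_{i\in I}z(i)g_i$ at an input stays in the same one of $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$ as the value of $f$. The response of this functional is therefore a ramp on $I$, and it equals $u+z$. ∎

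**EXAMPLE.** Take a $(3,3,2)$ network and five pairs, as in the examples of Reference 1. Let $u$ be a ramp on $\{1,2,3,4\}$. For $i=1,2$, the vector $z_i=v_i-v_i(5)\mathbf 1$ vanishes outside this set. For small $\varepsilon>0$, the three vectors $u$, $u+\varepsilon z_1$, $u+\varepsilon z_2$ are thus responses. Together with $\mathbf 1$ they span both targets. The general construction does the same thing on several windows at once.

## WEIGHT ASSIGNMENT ALGORITHM

We prove the theorem by constructing a space $V$ with property $(*)$.

**Case 1: $N\le L+1$.** For $1\le j<N$, the vector whose first $j$ entries are $-1$ and whose other entries are $1$ is the response of a steep increasing affine function of $\ell$. These vectors and $\mathbf 1$ span $\mathbb R^N$, so $V=\mathbb R^N$ will do.

**Case 2: $N=L+1+s$ with $1\le s\le d-2$.** Put $n=L-m$. The hypothesis $L\ge 3m/2$ gives $n\le L\le 3n$. We can therefore choose integers

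$$0=t_0<t_1<\dots<t_n=L\qquad\text{with } t_k-t_{k-1}\le 3 .$$

Define the windows

$$I_k=\{\,j: t_{k-1}<j\le t_k+s\,\},\qquad 1\le k\le n .$$

Each has at most $s+3\le d+1$ members, so the lemma provides a ramp $u_k$ on $I_k$. Let $V$ be the column space of the $N\times(L+1)$ matrix

$$M=[\,\mathbf 1,\ v_1,\dots,v_m,\ u_1,\dots,u_n\,].$$

For $0<k<n$, let $M_k$ be the square matrix left after deleting the $s$ rows $t_k+1,\dots,t_k+s$. These are the rows shared by $I_k$ and $I_{k+1}$.

*Step 1. The ramps can be chosen so that every $M_k$ is invertible.*

Fix $k$, and put $j_i=t_i$ for $1\le i\le k$ and $j_i=t_i+s$ for $k<i\le n$. The indices $j_1,\dots,j_n$ are distinct, none is a deleted row, and $j_i\in I_i$.

Add $\tau$ to the entry $u_i(j_i)$ for every $i$. Then $\det M_k$ becomes a polynomial in $\tau$. Up to sign, its coefficient of $\tau^n$ is the determinant of $[\mathbf 1,v_1,\dots,v_m]$ on the $m+1$ rows of $M_k$ other than $j_1,\dots,j_n$. This is nonzero because any $m+1$ outputs are affinely independent.

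Hence $M_k$ is invertible for all sufficiently small $\tau\ne0$. For small $\tau$ each $u_i$ also remains a ramp on $I_i$, by the lemma, and matrices already made invertible remain so, by continuity. Carry this out for $k=1,\dots,n-1$ in turn.

*Step 2. The resulting space $V$ has property $(*)$.*

Let $v$ be a target and put $w=v-v(N)\mathbf 1$. For each $k=0,\dots,n$ there is a vector $w_k\in V$ with

$$w_k(j)=w(j)\quad\text{for } j\le t_k,\qquad\quad w_k(j)=0\quad\text{for } j>t_k+s. \tag{1}$$

For $0<k<n$, this is the invertibility of $M_k$. At the ends take $w_0=0$ and $w_n=w$. The latter is allowed because $N$ is the only index beyond $t_n+s$, and $w(N)=0$.

By Equation 1, the vector $z_k=w_k-w_{k-1}\in V$ vanishes outside $I_k$. By the lemma, $u_k+\varepsilon z_k$ is a response for small $\varepsilon>0$, and it lies in $V$, as does $u_k$. The $z_k$ sum to $w$, so

$$v=v(N)\,\mathbf 1+\frac1\varepsilon\sum_{k=1}^n\big[(u_k+\varepsilon z_k)-u_k\big].$$

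Since $V$ contains $\mathbf 1$ and is spanned by $L+1$ vectors, $(*)$ holds. This proves the theorem. ∎

**REMARK.** Reference 1 takes $L=3n$ and $m=2n$. It infers from general position that the $2n$ differences $y_{3k-2}-y_{3k-1}$ and $y_{3k-1}-y_{3k}$, $1\le k\le n$, are linearly independent. This can fail. In $\mathbb R^4$, with standard basis $e_1,\dots,e_4$, let

$$(y_1,\dots,y_6)=(e_1,\ 0,\ e_2,\ e_3,\ e_4,\ 2e_4-e_1-e_2-e_3).$$

Up to scale, the only affine relation among these points is

$$(y_1-y_2)-(y_2-y_3)+(y_4-y_5)-(y_5-y_6)=0 .$$

It involves all six points, so they are in general position, yet the four differences are dependent. The proof above covers such data, since Step 1 uses only the affine independence of $m+1$ outputs.

The weights in Case 2 are computed as follows.

1. Sort the inputs along a line and form a ramp on each of the $n=L-m$ windows.
2. Perturb the ramps as in Step 1.
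3. For each target, solve the linear systems of Equation 1 and form the ramps $u_k+\varepsilon z_k$.
4. From these ramps and the $u_k$, select a maximal family that is linearly independent together with $\mathbf 1$. It has at most $L$ members, and the functionals constructed in the lemma give $A$ and $a$.
5. Expand the targets in this family and $\mathbf 1$ to obtain $B$ and $b$.
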